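\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\Ent}{\mathrm{EntRate}}
\newcommand{\Price}{\mathrm{Price}}
\def\eps{\varepsilon}

\title{Calibration, Entropy Drift, and Lookahead in Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of a language model's generations tends to drift away from its log loss on real text. Braverman et al.\ showed that tempering the distribution of whole documents removes this discrepancy on average over a fixed length. Their model is intractable, and the known polynomial-time substitute assumes an oracle that predicts future entropy. We show that calibration needs no knowledge of the future. Every model has a decoder that makes one forward pass per word, carries one number as its state, and has entropy \emph{exactly} equal to its log loss at \emph{every} position. Summed over a document of any length, its log loss exceeds that of the original model by at most $3/2$ nats. A variant pays at most one nat and leaves a total calibration error of at most $\log(T+1)$ over the first $T$ positions. Both can be fitted from samples to any positive tolerance, with the same bounds on the loss. We also prove that one nat is optimal, even for decoders with arbitrarily large finite lookahead.
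\end{abstract}

\section{Introduction}

A language model is trained on prefixes of real text and then run on prefixes that it wrote itself. \citet{braverman} found a simple symptom of this mismatch: the entropy of the next word rises as generation proceeds, and ends well above the model's log loss on real text. \citet{cao} observed the same drift in models with up to 70 billion parameters. The usual remedies, such as lowering the temperature, reduce the entropy but add to the loss at every word.

The main theorem of \citet[Theorem~4.4]{braverman} shows that this trade can be avoided in principle. Fix a length $T$, raise the probability of each document to a suitable power, and renormalize. The result has entropy rate equal to its cross entropy, and the cross entropy does not increase. However, even its first word depends on a sum over all continuations. The guarantee also concerns only the average over $T$ positions, and each $T$ requires a different model. \citet{cao} replace the sum by a learned predictor of future entropy, under the assumption that such predictors can be learned. Both methods work by anticipating the rest of the document. We ask: \emph{can entropy drift be removed by a decoder that never looks ahead, and what must it pay in log loss?}

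\paragraph{Our contributions.}
The price turns out to be a constant for the entire document. It does not depend on the length, the vocabulary, or the quality of the model (see Table~\ref{tab:compare}).

First, we give a decoder with one parameter per position that is exactly calibrated at all positions, at a total price of at most $3/2$ nats (Theorem~\ref{thm:main}). It is an ordinary autoregressive model, and its next-word probabilities are computed from one call to the original model. The price falls to one nat if the absolute calibration errors at the first $T$ positions may sum to $\log(T+1)$.

Second, we fit the parameters from samples in polynomial time, with no oracle and no assumption on the true distribution (Theorem~\ref{thm:samples}). Estimation error affects only the calibration tolerance. None of it accumulates in the loss.

Third, we prove that one nat is optimal (Theorem~\ref{thm:lower}). The lower bound allows unlimited computation, and lookahead given by any function of the current position. In particular, the one feature of the earlier theorems that we give up, that the loss does not increase at all, is unattainable for such decoders.

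\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|c|}
\hline
\textbf{Method} & \textbf{Needs, for each word} & \textbf{Calibration} & \textbf{Total price}\\ \hline
\citet{braverman} & all continuations & exact, average at one $T$ & $\le0$\\ \hline
\citet{cao} & future-entropy predictor & approximate, average at one $T$ & $\le0$\\ \hline
Theorem~\ref{thm:main}(a) & one forward pass & exact, every position & $\le3/2$\\ \hline
Theorem~\ref{thm:main}(b) & one forward pass & total error $\le\log(T+1)$, all $T$ & $\le1$\\ \hline
\end{tabular}
\caption{Guarantees for entropy calibration. The price is the increase in log loss over the input model, in nats per document.}
\label{tab:compare}
\end{table}

\section{Related Work}

\paragraph{Entropy calibration.}
The closest results are the two above. The procedure of \citet[Theorem~5.2]{cao} runs backwards from the last position, and relies on a regression oracle (their Assumption~5.1). \citet{braverman} also give a tractable correction with one step of lookahead, which \citet{uw} accelerate by rejection sampling. That correction matches a next-word statistic on \emph{true} prefixes. As \citet[Remark~1]{uw} point out, this is weaker than calibrating the generations. \citet{shih} train a model to approximate sequence-level tempering.

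\paragraph{Decoding with state.}
Mirostat \citep{basu} controls the surprise of generated text by feedback on a truncation threshold. Our decoder also keeps a scalar state, but chooses it so that the loss on real text is controlled. The state resembles the posterior weight of an expert in a switching mixture \citep{hw}.

\paragraph{Discrepancies and likelihood.}
A test that separates a model from the data can be turned into an improvement in likelihood \citep{braverman,agk,cv}, by reweighting the objects being tested. We apply this idea to an unnormalized measure lying below the model, which avoids renormalizing over continuations. Our potential function, log loss plus total mass, is the generalized KL divergence up to a constant. It is familiar from analyses of boosting \citep{css} and from divergence estimation \citep{nwj}.

\section{Preliminaries}

The vocabulary has size $M\ge2$, and logarithms are natural. A document consists of a prompt, drawn from a fixed distribution on a finite set, followed by words $w_1,w_2,\dots$. A single prompt gives the setting of \citet{braverman}. A \emph{prefix} $x$ is a prompt together with finitely many words. A model $r$ specifies conditionals $r(\cdot|x)$, and $r_t$ denotes the law of its prefix with $t$ words.

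We write $p$ for the true distribution and $q$ for the learned model. The distribution $p$ is arbitrary, and we assume only that the conditionals of $q$ are positive. The entropy and the log loss of $r$ at position $t$ are
\[
H_t(r)=\E_{xw\sim r_t}\log\frac1{r(w|x)},\qquad
L_t(r)=\E_{xw\sim p_t}\log\frac1{r(w|x)} .
\]
Their averages over $t\le T$ are the entropy rate $\Ent_T(r)$ and the cross entropy $\CE_T(p\|r)$. We call $r$ \emph{calibrated at position $t$} if $H_t(r)=L_t(r)$. The \emph{price} of $r$ is its total excess loss,
\[
\Price_T(r)=\sum_{t=1}^T\big(L_t(r)-L_t(q)\big)=\KL(p_T\|r_T)-\KL(p_T\|q_T).
\]
Note that the price is not divided by $T$.

\section{Calibration and Entropy Drift}\label{sec:upper}

We first explain why local rescaling is expensive, and then describe the decoder and how to fit it. Proofs are in Appendix~\ref{app:upper}.

\subsection{The price of a temperature schedule}

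Let $M=2$. Under $q$ the first word is a fair bit, and under $p$ it is always $0$. Under both, the later words are independent given the first: they are fair if it was $1$, and Bernoulli$(1/4)$ if it was $0$. Thus $\KL(p_T\|q_T)=\log2$ for every $T$.

Any temperature at position $t$ leaves a fair bit fair, and turns $1/4$ into some $z$. Writing $h$ for the binary entropy, calibration at $t\ge2$ requires
\[
\tfrac12\log2+\tfrac12h(z)=h(\tfrac14)+\KL(\tfrac14\|z).
\]
This fails on a neighborhood of $z=1/4$. Every calibrated temperature schedule therefore has price $\Omega(T)$. The model made one mistake, at the first word, and the schedule pays for it again at each later word. To avoid this, a decoder has to remember what it has already paid for.

\subsection{Calibration in one pass}

Our decoder attaches a number $\pi(x)\in(0,1]$ to each prefix, with $\pi=1$ on prompts. We will bound the loss of $r$ by the loss of the smaller measure $\pi r$. The remaining mass $(1-\pi)r$ plays no part in that bound, so it can be used to steer the entropy free of charge.

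Algorithm~\ref{alg:step} gives one step. It has a parameter $s\in(-2,2)$, and $s=0$ returns $q(\cdot|x)$. For $|s|\le1$ it redirects only the free mass, towards the most likely word if $s>0$ and towards the least likely words if $s<0$. For $|s|>1$ it also tempers the tracked mass, which frees more of it. The values $s=\pm2$ denote the limiting steps, which are greedy and uniform. The floor $\gamma$ is needed only for estimation, and is $0$ in this subsection.

\begin{algorithm}[t]
\caption{One Step of the Decoder}
\label{alg:step}
\begin{algorithmic}[1]
\STATE Input: $q=q(\cdot|x)$, state $\pi=\pi(x)$, parameter $s$, floor $0\le\gamma\le\min_wq(w)$.
\STATE Set $\lambda=\min\{1,|s|\}$. Set $\beta=2+s$ if $s<-1$, $\beta=1$ if $|s|\le1$, and $\beta=1/(2-s)$ if $s>1$.
\STATE If $s\ge0$: let $g$ be the first most likely word of $q$, and set
\[
v(w)=(\pi q(w))^\beta,\qquad r^\circ(w)=\max\{v(w),\gamma\}\ \ (w\ne g),\qquad r^\circ(g)=1-\sum_{w\ne g}r^\circ(w).
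\]
\STATE If $s<0$: with $\tau\ge\min_wv(w)$ chosen so that $r^\circ$ sums to one, set
\[
v(w)=(M\pi q(w))^\beta/M,\qquad r^\circ(w)=\max\{v(w),\tau\}.
\]
\STATE Return $r(\cdot|x)=(1-\lambda)q+\lambda r^\circ$ and the next states $\pi(xw)=\big(v(w)/r(w|x)\big)^{1/\beta}$.
\end{algorithmic}
\end{algorithm}

A step takes one call to $q$ and $O(M\log M)$ arithmetic operations. All prefixes at position $t$ share one parameter $s_t$. Once $s_1,\dots,s_{t-1}$ are fixed, write $H(s)$ and $L(s)$ for the values of $H_t(r)$ and $L_t(r)$ when $s_t=s$. We also need the part of the entropy carried by the tracked mass, and the size of that mass:
\[
A(s)=\E_{xw\sim r_t}\Big[\pi(xw)\log\frac1{r(w|x)}\Big]\le H(s),\qquad \mu_t=\E_{x\sim r_t}\pi(x).
\]

\begin{lemma}\label{lem:budget}
(Paying for loss with mass) Let $c\ge1$. Suppose that at each position $t\le T$ the parameter $s=s_t\in(-2,2)$ satisfies one of the following:
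\[
|s|\le1;\qquad\quad s<-1\ \text{ and }\ H(s)\le L(s);\qquad\quad s>1\ \text{ and }\ L(s)\le cA(s).
\]
Then $\Price_T(r)\le c\,(1-\mu_T)\le c$.
\end{lemma}

Each increase in loss is charged to a decrease in the tracked mass, and there is only one unit of mass to spend. For $s\ge1$ we will show that $H(s)\le\frac32A(s)$. So with $c=3/2$, \emph{every} parameter that calibrates a position is affordable. This leads to Algorithm~\ref{alg:fit}, which fits the positions from left to right and does not need to know the length of the document.

\begin{algorithm}[t]
\caption{Sequential Entropy Calibration}
\label{alg:fit}
\begin{algorithmic}[1]
\STATE Input: model $q$, budget $c\in\{1,3/2\}$.
\FOR{$t=1,2,\dots$}
\STATE Let $\Gamma(s)=A(s)-L(s)$ if $c=1$ and $s\ge1$. Otherwise let $\Gamma(s)=H(s)-L(s)$.
\STATE Let $\sigma$ be the sign of $\Gamma(0)$, and move $s$ from $0$ in the direction $\sigma$.
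\STATE Let $s_t$ be the first point with $\sigma\Gamma(s)\le0$, or $2\sigma$ if there is none.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
(Entropy calibration without lookahead) For every $p$ and $q$, the model $r$ defined by Algorithms~\ref{alg:step} and~\ref{alg:fit} with $\gamma=0$ satisfies the following for all $T$ simultaneously.
\begin{enumerate}
\item[(a)] If $c=3/2$, then
\[
H_T(r)=L_T(r)\qquad\text{and}\qquad\Price_T(r)\le\tfrac32 .
\]
\item[(b)] If $c=1$, then
\[
\sum_{t=1}^T|H_t(r)-L_t(r)|\le\log(T+1)\qquad\text{and}\qquad
\Price_T(r)\le\min\Big\{1,\sqrt{2\KL(p_T\|q_T)}\Big\}.
\]
\end{enumerate}
\end{theorem}

For comparison with \citet{braverman}, we restate part (a) for an accurate model.

\begin{corollary}\label{cor:rate}
(The whole entropy curve) Let $r$ be the model of Theorem~\ref{thm:main}(a). If $\frac1T\KL(p_T\|q_T)\le\eps$, then
\[
\Ent_T(r)=\CE_T(p\|r)\le\CE_T(p\|q)+\frac3{2T},\qquad
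\frac1T\sum_{t=1}^T|H_t(r)-H_t(p)|\le\eps+\frac3{2T}.
\]
\end{corollary}

Their intractable model satisfies $|\Ent_T(r)-\Ent_T(p)|\le\eps+\eps/T$ at the one length for which it was built. With $3/(2T)$ in place of $\eps/T$, a single tractable model achieves this at every length, and with the absolute value inside the average. As $T\to\infty$, nothing is lost in cross entropy.

\subsection{Fitting from samples}

The conditions of Lemma~\ref{lem:budget} are one-sided. If we stop slightly short of calibration, they hold exactly despite estimation error.

\begin{theorem}\label{thm:samples}
(Calibration from samples) Let $\delta,\eta\in(0,1)$ and $c\in\{1,3/2\}$. Let $\gamma>0$ be a lower bound on the conditionals of $q$, taken small enough that $M\gamma\log(e/\gamma)\le\delta/5$. The parameter $s_t$ can be chosen from a fixed grid of size $\gamma^{-O(1)}$, using
\[
n_t=O\Big(\frac{\log^2(1/\gamma)}{\delta^2}\,\log\frac t{\gamma\eta}\Big)
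\]
fresh samples from $p_t$ and $O\big(n_t(t+\log(1/\gamma))\big)$ runs of Algorithm~\ref{alg:step}, so that the following holds with probability at least $1-\eta$. For all $T$, we have $\Price_T(r)\le c$ and
\[
|H_T(r)-L_T(r)|\le\delta\quad\text{if }c=\tfrac32,\qquad\quad
\sum_{t=1}^T|H_t(r)-L_t(r)|\le\delta T+\log(T+1)\quad\text{if }c=1.
\]
\end{theorem}

\begin{remark}
(Small probabilities) The proof allows $\gamma$ to depend on $t$. Any model can be given such a floor by mixing its $t$-th conditional with the uniform distribution, with weight $\omega/(4t^2)$ for some $\omega\in(0,1)$. This adds at most $\omega$ to the total loss, and $n_t$ remains polylogarithmic in $Mt/\omega$.
\end{remark}

\section{Calibration and Lookahead}\label{sec:lower}

One might expect that looking a few words ahead, or a few thousand, would lower the price. In the worst case it does not.

A \emph{decoder} is any map from models $q$ to models $r$. It has \emph{reach} $R$, where $R(t)\ge t$, if $r_t$ depends only on the conditionals of $q$ at positions up to $R(t)$. It may read these conditionals at all prefixes, including those it never generates, and it may use randomness, memory and unlimited computation. Our decoders have reach $R(t)=t$. The one-step correction of \citet{braverman} has reach $t+1$.

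Some restriction on fitting is needed, since a decoder that stores all of $p$ can simply output $p$. We restrict only the number of decoders among which the fitting procedure chooses. It may make this choice with full knowledge of $p$ and $q$.

\begin{theorem}\label{thm:lower}
(One nat is necessary) For every $\omega>0$ there are $\delta,C,a_0>0$ with the following property. For every reach $R$ and integer $a\ge a_0$ there is a length $T$, polynomial in $a$ if $R$ is polynomial, such that for every $K\ge1$ and every family $\mathcal F$ of at most $\exp(K2^{a/2})$ decoders of reach $R$, there exist $p,q$ with $M=2$, $K$ prompts and $\KL(p_T\|q_T)\le C$ on which every decoder in $\mathcal F$ that satisfies
\begin{equation}\label{eq:weak}
\sum_{k=1}^t|H_k(r)-L_k(r)|\le\delta t+\log(t+1)\qquad\text{for all }t\le T
\end{equation}
has $\Price_T(r)\ge1-\omega$. All conditionals of $q$ are at least $T^{-2}$.
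\end{theorem}

Taking $K$ large covers any bound on the description length of the decoder. For polynomial reach, one prompt already covers descriptions of superpolynomial length. The decoders of Theorem~\ref{thm:samples} satisfy \eqref{eq:weak}, and up to length $T$ they come from a finite family that does not depend on $K$. Hence the optimal worst-case price of \eqref{eq:weak}, as $\delta\to0$, is exactly one nat.

The proof is in Appendix~\ref{app:lower}. In the hard instance, almost all generated documents stay noisy throughout, while real documents fall silent one group at a time. When a fraction $z$ of the real documents is still noisy, calibration allows only a fraction $z$ of the generations to be noisy. The decoder cannot see which documents will fall silent next, so those lose $\log(1/z)$ nats. In total the loss is $\int_0^1\log(1/z)\,dz=1$. This mirrors the extremal case of the maximal inequality of \citet{ville}, under which a nonnegative martingale $X$ with $X_0=1$ has $\E\log\sup_tX_t\le1$.

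\section{Conclusion}

Entropy drift can be removed at every position of an unbounded generation, with one forward pass per word and a constant total increase in log loss. The optimal constant is one nat when a small average error is allowed. For exact calibration our bound is $3/2$, and we leave the best constant open.

These results concern the calibration criterion, which is a statement about expectations. The decoder meets it by steering a fraction $1-\mu_T$ of its mass towards very likely or very unlikely words, and we make no claim about how such text reads. Lemma~\ref{lem:budget} charges nothing for redirecting the free mass, so it would be interesting to test gentler uses of that mass on real models.

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

We begin with a single step. Fix a prefix $x$, and abbreviate $\pi=\pi(x)$, $q(w)=q(w|x)$ and $r(w)=r(w|x)$. Define
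\[
u(w)=r(w)\,\pi(xw),\qquad f(x,w)=\log\frac{\pi q(w)}{u(w)},\qquad \Delta_x=\pi-\sum_wu(w),
\]
\[
H_x=\sum_wr(w)\log\frac1{r(w)},\qquad A_x=\sum_wu(w)\log\frac1{r(w)}.
\]
The averages of $H_x$, $A_x$ and $\Delta_x$ over $x\sim r_{t-1}$ are $H(s)$, $A(s)$ and $\mu_{t-1}-\mu_t$. Let $\phi(z)=z\log(1/z)$. On $[0,1]$ this function is concave and subadditive, and $\phi'\ge-1$. Put
\[
\rho_x=\phi\Big(1-\sum_wu(w)\Big)-\sum_wr(w)\,\phi\big(1-\pi(xw)\big),\qquad \iota=M\gamma\log(e/\gamma),
\]
with $\iota=0$ when $\gamma=0$. Jensen's inequality gives $\rho_x\ge0$.

\begin{lemma}\label{lem:step}
Let $|s|<2$ and $\gamma\le1/e$.
\begin{enumerate}
\item[(i)] $r$ is a distribution and $r\ge\max\{v,\gamma\}$. In particular $\pi(xw)\in(0,1]$. If $s\le-1$, then $(1-\beta)/M\le r\le M^{\beta-1}$.
\item[(ii)] Let $\alpha=|1-1/\beta|$. Then
\[
\begin{array}{lll}
f=0, & \Delta_x=0, & \text{if }|s|\le1,\\
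f=\alpha\log(1/r), & \Delta_x\ge\alpha A_x, & \text{if }s>1,\\
f=\alpha\log(Mr), & \Delta_x\ge\alpha(\log M-H_x), & \text{if }s<-1.
\end{array}
\]
In all cases $\Delta_x\ge0$.
\item[(iii)] If $s\ge1$, then $H_x\le\frac32A_x+\iota$ and $H_x\le A_x+\rho_x+\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $s\ge0$, then $\max\{v,\gamma\}\le q$. Hence $r^\circ(g)\ge q(g)$, and $r^\circ\ge\max\{v,\gamma\}$ everywhere.

If $s<0$, the weighted AM--GM inequality gives $v\le\bar q:=\beta q+(1-\beta)/M$. So $v$ sums to at most one, $\tau$ exists and is unique, and $\tau\le1/M$. If $\tau<\min\bar q$, then $r^\circ\le\bar q$, and these two distributions are equal. In either case
\[
r^\circ\ge\min\bar q\ge\max\{\gamma,(1-\beta)/M\}.
\]
Both $v$ and $\tau$ are at most $M^{\beta-1}$. Finally, $r\ne r^\circ$ only when $\beta=1$, and then $q\ge\max\{v,\gamma\}$ as well.

(ii) The formulas for $f$ follow from $u=v^{1/\beta}r^{1-1/\beta}$. Next,
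\[
\Delta_x=\sum_wu(w)\big(e^{f(x,w)}-1\big)\ge\sum_wu(w)f(x,w).
\]
This settles the first two cases. In the third, $r-u$ is nonnegative and vanishes unless $r(w)=\tau\le1/M$. Therefore
\[
\sum_wu(w)\log(Mr(w))\ge\sum_wr(w)\log(Mr(w))=\log M-H_x\ge0.
\]

(iii) Call a word $w\ne g$ \emph{regular} if $v(w)\ge\gamma$. A regular word has $u(w)=r(w)=v(w)$, and every other $w\neq g$ has $r(w)=\gamma$. Let $z=u(g)$. Since $z$ is a weighted geometric mean of $v(g)$ and $r(g)\ge v(g)$, every regular word has $r(w)\le v(g)\le z$.

Let $b=1-r(g)$ and $\ell=\log(1/r(g))$, so that $r(g)\ell\le b\le\ell$. Let $b_1$ be the mass of the regular words, so that $b_1\le b\le b_1+M\gamma$. Then
\[
A_x\ge b_1\log(1/z)+z\ell\ge b_1\big(\log(1/z)+z\big)\ge2b_1(1-z),
\]
because $3z-\log z\ge1+\log3>2$. On the other hand,
\[
H_x-A_x\le(r(g)-z)\ell+M\phi(\gamma)\le(1-z)b+M\phi(\gamma)\le(1-z)b_1+\iota .
\]
These two bounds give the first claim.

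For the second, let $d_w=r(w)-u(w)$ and $d=\sum_wd_w$. Since $1-\pi(xw)=d_w/r(w)$,
\[
H_x-A_x=\sum_wd_w\log\frac1{r(w)}=\sum_w\phi(d_w)-\sum_wr(w)\,\phi\big(1-\pi(xw)\big).
\]
For $w\ne g$ we have $d_w\le\gamma\le1/e$, so $\phi(d_w)\le\phi(\gamma)$. Also $\phi(d_g)\le\phi(d)+(d-d_g)\le\phi(d)+M\gamma$. Hence $\sum_w\phi(d_w)\le\phi(d)+\iota$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
We claim that at each position
\begin{equation}\label{eq:charge}
\E_{xw\sim p_t}f(x,w)\le c\,(\mu_{t-1}-\mu_t).
\end{equation}
We use Lemma~\ref{lem:step}(ii). If $|s|\le1$, both sides vanish. If $s>1$, the left side is
\[
\alpha L(s)\le c\,\alpha A(s)\le c\,(\mu_{t-1}-\mu_t).
\]
If $s<-1$, it is
\[
\alpha(\log M-L(s))\le\alpha(\log M-H(s))\le\mu_{t-1}-\mu_t,
\]
and the last quantity is nonnegative. This proves \eqref{eq:charge}.

Along a prefix $y$ with $T$ words, the values of $f$ telescope to $\log\frac{q_T(y)}{\pi(y)r_T(y)}$. Since $\pi\le1$ and $\mu_0=1$,
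\begin{equation}\label{eq:total}
\Price_T(r)\le\E_{y\sim p_T}\log\frac{q_T(y)}{\pi(y)\,r_T(y)}\le c\,(1-\mu_T).\qedhere
\end{equation}
\end{proof}

\begin{lemma}\label{lem:residual}
For any parameters, $\sum_{t=1}^T\E_{x\sim r_{t-1}}\rho_x\le\log(T+1)$.
\end{lemma}

\begin{proof}
Let $\Phi_t=\E_{x\sim r_t}\phi(1-\pi(x))$, so that $\Phi_0=0$ and $\Phi_t\ge0$. We have $1-\sum_wu(w)=(1-\pi)+\Delta_x$ with $\Delta_x\ge0$. By subadditivity and then concavity,
\[
\E_{x\sim r_{t-1}}\rho_x\le\Phi_{t-1}-\Phi_t+\phi(\mu_{t-1}-\mu_t).
\]
Sum over $t$. The numbers $\mu_{t-1}-\mu_t$ for $t\le T$, together with $\mu_T$, form a distribution on $T+1$ points. Its entropy is at most $\log(T+1)$.
\end{proof}

We will also use the stability of line~4 of Algorithm~\ref{alg:step}. If $v,v'$ have levels $\tau,\tau'$, then
\begin{equation}\label{eq:water}
\|\max\{v,\tau\}-\max\{v',\tau'\}\|_1\le2\|v-v'\|_1 .
\end{equation}
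Indeed, replacing $v$ by $v'$ moves the vector, and hence its sum, by at most $\|v-v'\|_1$. Replacing $\tau$ by $\tau'$ then restores the sum while moving all coordinates in the same direction.

\paragraph{The limiting steps.}
Let $\gamma=0$. As $s\to2$, we have $r(w)\le2^{-\beta}\to0$ for $w\ne g$, and $\pi(xg)\to\pi q(g)$. This defines the step $s=2$. We give state $1$ to the extensions that receive probability zero.

As $s\to-2$, we have $v\to1/M$, so $r$ becomes uniform. Put $z_w=\log(M\pi q(w))$, and write $M\tau=e^{\beta\theta_\beta}$ with $\theta_\beta\in[\min_wz_w,0]$. Normalization says that $\sum_w(e^{\beta\max\{z_w,\theta_\beta\}}-1)/\beta=0$. So every limit point $\theta$ of $\theta_\beta$ solves $\sum_w\max\{z_w,\theta\}=0$. This sum is strictly increasing for $\theta\ge\min_wz_w$, so $\theta_\beta$ converges. Thus $\pi(xw)\to e^{\min\{0,z_w-\theta\}}>0$, which defines the step $s=-2$.

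Both limiting steps have $\Delta_x\ge0$ and $\rho_x\ge0$, so Lemma~\ref{lem:residual} applies to them too.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a position $t$. We show that \eqref{eq:charge} holds, that $H(s_t)=L(s_t)$ if $c=3/2$, and that
\begin{equation}\label{eq:resid}
0\le H(s_t)-L(s_t)\le\E_{x\sim r_{t-1}}\rho_x\qquad\text{if }c=1.
\end{equation}
There are finitely many prefixes, and $r(w|x)$ is positive and continuous in $s\in(-2,2)$. So $H$, $L$ and $A$ are continuous. The function $\Gamma$ is continuous too, except that for $c=1$ it may jump down at $s=1$, where it is right-continuous. Hence, if some point in the direction $\sigma$ has $\sigma\Gamma\le0$, there is a first one.

Suppose that $|s_t|<2$, and that $c=3/2$ or $s_t<1$. Then $H(s_t)=L(s_t)$. If $s_t>1$, Lemma~\ref{lem:step}(iii) gives $L(s_t)\le\frac32A(s_t)$. So one of the conditions of Lemma~\ref{lem:budget} holds, and \eqref{eq:charge} follows.

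Suppose that $c=1$ and $1\le s_t<2$. Then $A(s_t)\le L(s_t)\le H(s_t)$, and $A(s_t)=L(s_t)$ if $s_t>1$. Again \eqref{eq:charge} follows, and Lemma~\ref{lem:step}(iii) gives \eqref{eq:resid}.

Suppose that $s_t=-2$. The step is uniform, so $H=L=\log M$. We have $H(s)<L(s)$ for all $s\in(-2,0]$. Thus \eqref{eq:charge} holds for these $s$, and it passes to the limit.

Suppose that $s_t=2$. Then $L(s)<H(s)\to0$ as $s\to2$. Since $L(s)\ge\Pr_{p_t}[w\ne g]\log2$, the true word is $g$ almost surely. The greedy step therefore has $H=L=0$. It also has $f(x,g)=0$, which gives \eqref{eq:charge}. The prefixes that it excludes have probability zero under $p$.

Now \eqref{eq:total} bounds the price by $c(1-\mu_T)$, which proves (a). For (b), sum \eqref{eq:resid} using Lemma~\ref{lem:residual}. It remains to bound $1-\mu_T$ when $c=1$. By \eqref{eq:total} and Jensen's inequality,
\[
\KL(p_T\|q_T)+(1-\mu_T)\ge\E_{p_T}\log\frac{p_T}{\pi r_T}\ge\log\frac1{\mu_T}\ge(1-\mu_T)+\frac{(1-\mu_T)^2}2 .
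\]
Hence $1-\mu_T\le\sqrt{2\KL(p_T\|q_T)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The first claim is Theorem~\ref{thm:main}(a), averaged over positions. For the second, $H_t(r)-H_t(p)=L_t(r)-H_t(p)$ is a conditional KL divergence, so it is nonnegative. These terms sum to $\KL(p_T\|r_T)\le T\eps+3/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Let $\xi=\delta/5$, so that $\iota\le\xi$. In particular $M$ and $1/\xi$ are at most $1/\gamma$, and $\gamma\le1/e$. We run Algorithm~\ref{alg:step} with floor $\gamma$.

\emph{The range.} Let $s_+$ be the parameter with $\beta=\log_2(1/\gamma)$. There every $w\ne g$ has $r(w)=\gamma$, so $\Gamma(s_+)\le H(s_+)\le\iota\le\xi$. Let $s_-$ be the parameter with $\beta=\xi/(2+\log M)$. By Lemma~\ref{lem:step}(i),
\[
-\Gamma(s_-)\le\log\frac M{1-\beta}-(1-\beta)\log M\le\xi .
\]

\emph{The grid.} Uniformly in $\pi$, we have $|\partial v/\partial\beta|\le1$ for $s>1$, and $|\partial v/\partial\beta|\le1/\beta+\log M$ for $s<-1$. For $|s|\le1$, the distribution $r$ is piecewise linear in $s$. Together with \eqref{eq:water}, this shows that $r$ is $\gamma^{-O(1)}$-Lipschitz on $[s_-,s_+]$. Since $r\ge\gamma$, so are $H$ and $L$. The same holds for $A$ on $[1,s_+]$, where $u=\pi q\,r^{1-1/\beta}$. We can therefore fix a grid of size $\gamma^{-O(1)}$, containing $s_-,-1,0,1,s_+$, on which each of these functions changes by at most $\xi/2$ between neighbors.

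\emph{Estimation.} Condition on $s_1,\dots,s_{t-1}$. Draw $n_t$ samples from $p_t$ and $n_t$ prefixes from $r_{t-1}$, and compute their states. The quantities $\log(1/r(w|x))$, $H_x$ and $A_x$ lie in $[0,\log(1/\gamma)]$. By Hoeffding's inequality, the empirical version $\widehat\Gamma$ is within $\xi$ of $\Gamma$ on the whole grid, except with probability $\eta/(2t^2)$. These probabilities sum to less than $\eta$. Assume that no failure occurs.

\emph{The choice.} If $|\widehat\Gamma(0)|\le3\xi$, take $s_t=0$, which has $|H-L|\le4\xi$. Otherwise let $\sigma$ be the sign of $\widehat\Gamma(0)$. Then $\sigma\widehat\Gamma$ exceeds $3\xi$ at $0$, and is at most $2\xi$ at the end of the grid in the direction $\sigma$. Bisection finds, in $O(\log(1/\gamma))$ evaluations, a point $s_t$ whose neighbor $s'$ towards $0$ satisfies $\sigma\widehat\Gamma(s')>3\xi\ge\sigma\widehat\Gamma(s_t)$. Thus
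\[
\sigma\Gamma(s')>2\xi,\qquad\sigma\Gamma(s_t)\le4\xi .
\]

If $c=3/2$ or $s_t<1$, it follows that $\xi<\sigma(H(s_t)-L(s_t))\le4\xi$. When $s_t<-1$ this gives $H\le L$. When $s_t>1$ it gives $L\le H-\xi\le\frac32A$, by Lemma~\ref{lem:step}(iii).

If $c=1$ and $s_t=1$, then $H(s')-L(s')>2\xi$, so $H(s_t)>L(s_t)$. If $c=1$ and $s_t>1$, then $s'\ge1$ and $A(s')-L(s')>2\xi$, so $A(s_t)>L(s_t)$. In both cases Lemma~\ref{lem:step}(iii) gives
\[
0\le H(s_t)-L(s_t)\le4\xi+\iota+\E_{x\sim r_{t-1}}\rho_x\le\delta+\E_{x\sim r_{t-1}}\rho_x .
\]

Every position thus meets a condition of Lemma~\ref{lem:budget}, which bounds the price. The calibration claims follow from the bounds above and Lemma~\ref{lem:residual}.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Constants.} For an integer $J$, let $z_j=(J-j+1)/J$. As $J\to\infty$,
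\[
\frac1J\sum_{j=1}^J\log\frac1{z_j}=\frac1J\log\frac{J^J}{J!}\to1 .
\]
So we can choose $J$, and then $\delta\in(0,1/2)$, with
\begin{equation}\label{eq:const}
-\frac1J\sum_{j=1}^J\log\Big(\frac{z_j+3\delta}{1-\delta}+\delta\Big)-2\delta\ge1-\omega .
\end{equation}
Let $\kappa$ be a power of $1/2$ with $J\kappa\le\delta$, and let $C=1+\log(1/\kappa)$. Set
\[
N=2^a,\qquad m_1=a,\qquad m_{j+1}=R(2m_j)\ \ (j<J),\qquad T=m_{J+1}=2m_J .
\]
Below, $o(1)$ refers to $a\to\infty$, uniformly in $R$, $K$ and the decoder.

\emph{The instance.} The prompt is uniform on $K$ values. The first $a$ bits form a \emph{header} $i\in[N]$. Independently for each prompt, we partition the headers as follows. Let $B_1=[N]$. For $j<J$, let $S_j$ be a uniformly random subset of $B_j$ of size $\kappa N$, and let $B_{j+1}=B_j\setminus S_j$. Let $S_J=B_J$. Every $B_j$ has at least $(1-\delta)N$ elements.

Under $q$ the header is uniform. Under $p$ we choose $j\in[J]$ uniformly, and then choose the header uniformly from $S_j$. Thus $p(B_j)=z_j$.

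\emph{Stage $j$} consists of the positions in $(m_j,m_{j+1}]$. If $i\in B_j$, both models emit fair bits during stage $j$. Otherwise $p$ emits $0$, and $q$ emits $0$ with probability $1-T^{-2}$ at each position. After position $T$ both emit fair bits. The header contributes at most $\log(1/\kappa)$ to $\KL(p_T\|q_T)$, and the other positions contribute at most $2/T$ in total. So $\KL(p_T\|q_T)\le C$.

\emph{The decoder cannot anticipate $S_j$.} Fix a decoder in $\mathcal F$ and an index $j$, and write $m=m_j$. Call a prefix with $2m$ words \emph{light} if, under $r$, its last $m$ words have conditional probability at most $2^{-(m-\sqrt m)}$ given what precedes them. Conditionals on null events are taken to be uniform. For a prompt $k$ and a header $i$, define
\[
W_j(k,i)=N\cdot r_{2m}(\text{header }i\text{ and light}\mid k)\in[0,N],\qquad
\psi_j(k,i)=-\log\big(W_j(k,i)+\delta\big).
\]
Write $\langle\cdot\rangle_{S_j}$ for the average over prompts $k$ and over headers in that prompt's set $S_j$, and define $\langle\cdot\rangle_{B_j}$ likewise.

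Let $j<J$. Since $R(2m)=m_{j+1}$, the function $\psi_j$ is determined by the sets $B_1,\dots,B_j$ of all the prompts. Given these, the sets $S_j$ are independent samples without replacement. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement \citep[Theorem~4]{hoeffding}. So Hoeffding's bound gives
\begin{equation}\label{eq:conc}
\langle\psi_j\rangle_{S_j}\ge\langle\psi_j\rangle_{B_j}-\delta,
\end{equation}
except with probability at most $\exp\big(-2K\kappa N\delta^2/\log^2(1+N/\delta)\big)$. For large $a$ this is less than $1/(J|\mathcal F|)$. For $j=J$, inequality \eqref{eq:conc} is trivial. Fix an instance on which \eqref{eq:conc} holds for all $j$ and all decoders in $\mathcal F$.

\emph{Calibration limits the light mass.} Let $r$ come from a decoder in $\mathcal F$ and satisfy \eqref{eq:weak}. We may assume that $\Price_T(r)\le1$, so that $\KL(p_T\|r_T)\le C+1$. By the chain rule for KL divergence and the definition of light prefixes,
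\[
\sum_{m<t\le2m}L_t(r)\le z_jm\log2+C+1,\qquad
\sum_{m<t\le2m}H_t(r)\ge r_{2m}(\text{light})\,(m-\sqrt m)\log2 .
\]
By \eqref{eq:weak}, these sums differ by at most $2\delta m+\log(2m+1)$. As $m\ge a$, for large $a$ we get
\[
r_{2m}(\text{light})\le z_j+\frac{2\delta}{\log2}+o(1)\le z_j+3\delta .
\]
Hence $\langle W_j\rangle_{B_j}\le(z_j+3\delta)/(1-\delta)$. Jensen's inequality and \eqref{eq:conc} now give
\begin{equation}\label{eq:psi}
\langle\psi_j\rangle_{S_j}\ge-\log\Big(\frac{z_j+3\delta}{1-\delta}+\delta\Big)-\delta .
\end{equation}

\emph{A small light mass costs likelihood.} Fix a prompt $k$ and a header $i\in S_j$. Given these, the first $2m$ words $y$ of a real document follow the uniform distribution $U$ on strings with header $i$. Moreover $q_{2m}(y|k)=U(y)/N$.

After any $m$ words, fewer than $2^{m-\sqrt m}$ continuations fail to be light. So $\nu:=U(\text{not light})\le2^{-\sqrt a}$. Applying the log-sum inequality to the light strings and to the others,
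\begin{align*}
\E_{y\sim U}\log\frac{q_{2m}(y|k)}{r_{2m}(y|k)}
&\ge(1-\nu)\log\frac{1-\nu}{W_j(k,i)}+\nu\log\frac\nu N\\
&\ge\psi_j(k,i)-h(\nu)-\nu\log\frac N\delta
=\psi_j(k,i)-o(1).
\end{align*}
On the positions after $2m$, the conditional loss of $r$ is at least the conditional entropy of $p$, and the loss of $q$ exceeds that entropy by at most $2/T$. Averaging over $k$, $j$ and $i$ according to $p$, we obtain
\[
\Price_T(r)\ge\frac1J\sum_{j=1}^J\langle\psi_j\rangle_{S_j}-o(1)-\frac2T .
\]
For large $a$ the last two terms together cost at most $\delta$. Combining this with \eqref{eq:psi} and \eqref{eq:const} gives $\Price_T(r)\ge1-\omega$.
\end{proof}

\end{document}
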